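# Jordan Form and Termination of GMRES with SOR Inner Iterations for Generic Sparse Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the sparsity pattern of a least squares matrix implies about BA-GMRES preconditioned by $\ell$ NR-SOR inner iterations with relaxation parameter $0<\omega<2$. The pattern may have any shape and structural rank, zero columns are excluded, and the arithmetic is exact. For generic entries, we show that the inner-iteration matrix is diagonalizable if $\omega\ne1$. If $\omega=1$, only its eigenvalue zero can be defective, and the sizes of the Jordan blocks are the marginal costs of a minimum-cost flow problem on the pattern. We deduce the largest number of outer iterations that a problem with the given pattern can need. Almost all such problems need exactly this number. For $\omega=1$, it is computable in polynomial time, and for some rank-deficient patterns it depends on the divisors of $\ell$. For $\omega\neq1$, it depends on neither $\ell$ nor $\omega$, and we give it in closed form for patterns with full structural column rank or with at least two entries in every column. The results carry over to AB-GMRES with NE-SOR inner iterations for consistent systems.

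**Key words.** least squares problems, GMRES method, inner iterations, SOR method, Jordan canonical form, sparsity pattern, minimum-cost flow

**AMS subject classifications.** 05C50, 15A21, 65F08, 65F10, 65F20

## 1. Introduction

Let a sparse least squares problem

$$\min_{\boldsymbol x\in\mathbf R^n}\|\boldsymbol b-A\boldsymbol x\|_2,\qquad A\in\mathbf R^{m\times n},\tag{1.1}$$

be given, where $A$ has arbitrary rank and no zero column. The BA-GMRES method [6] applies GMRES to $BA\boldsymbol x=B\boldsymbol b$. Morikuni and Hayami [12], [13] take $B=B^{(\ell)}$ to be $\ell$ sweeps of NR-SOR, that is, of SOR for the normal equations. Then

$$B^{(\ell)}A=\mathrm I-H^\ell,\tag{1.2}$$

where $H$ is the SOR iteration matrix. They prove that the method reaches a solution of (1.1) for every relaxation parameter $0<\omega<2$. The general theory of GMRES for singular systems [5] bounds the number of steps by $\operatorname{rank}A$.

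The finer analysis of the method rests on the Jordan form of (1.2). The convergence bound [13, Theorem 4.10] involves the size $d$ of the largest Jordan block for a nonzero eigenvalue, which is left undetermined. The analysis of superlinear convergence by Liao and Hayami [9] assumes a diagonalizable matrix. This suggests the following question.

*Given only the sparsity pattern of $A$, what is $d$, and at which step does the method terminate?*

We answer it in terms of three combinatorial quantities: the structural rank $r$ of $A$, the structural rank $t$ of the off-diagonal part of $A^{\mathsf T}A$, and the costs $w_0,\dots,w_n$ of a flow problem on the pattern (Definition 3.3). For every pattern and generic entries,

$$d=\begin{cases}\lceil (w_n-w_{n-1})/\ell\rceil,&\omega=1,\\ 1,&\omega\ne1.\end{cases}\tag{1.3}$$

Suppose in addition that $r=n$, or that every column of the pattern has at least two entries. Then, in exact arithmetic, every problem with this pattern is solved within

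$$k^*=\begin{cases}r-w_n+\lceil (w_n-w_{n-1})/\ell\rceil,&\omega=1,\\ r-\max\{n-t-1,0\},&\omega\ne1\end{cases}\tag{1.4}$$

outer iterations, and almost every problem needs exactly $k^*$. Theorem 5.2 treats all patterns. For $\omega=1$, the general formula also involves the periods of certain directed graphs.

The Jordan form of SOR matrices has been studied for consistently ordered matrices and finite difference model problems by Tee [16], Miles, Stewart, and Tee [11], and Young [17]. It is well known that the Gauss–Seidel matrix can be defective even in the tridiagonal case; see, e.g., [2, Remark 3.1.4]. We make no assumption on the ordering.

Combinatorial descriptions of Jordan and Kronecker forms are known for matrices and pencils with algebraically independent entries [3], [15], [7]. The theory of mixed matrices [14] also allows constant entries. We take from this literature the idea of reading the orders of minors from an optimization problem. Its theorems do not apply directly, because each entry of $A$ occurs in both factors of $A^{\mathsf T}A$. Optimal terms of a minor can therefore cancel (section 3.2). Moreover, the pattern of $A^{\mathsf T}A$ does not determine the answer (Example 7.2). We deal with the cancellation by a parity argument.

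Section 2 reduces the question to the minors of a matrix pencil, and section 3 expands these minors. Section 4 determines the Jordan form of $H$, and section 5 gives the main theorem. Section 6 treats AB-GMRES, section 7 gives examples, and section 8 concludes. Appendix A proves an irreducibility result used in section 5.

Vectors are written in bold, $\boldsymbol a_j$ is the $j$th column of $A$, and $\boldsymbol e_i$ is the $i$th unit vector. We write $[n]=\{1,\dots,n\}$, and $F[X,Y]$ is the submatrix of $F$ with row set $X$ and column set $Y$. The *order* of a polynomial at a point is the multiplicity of that point as a root; it is infinite for the zero polynomial. We set $0^0=1$. Throughout, $0<\omega<2$, $\nu=1-\omega$, and the arithmetic is exact.

## 2. BA-GMRES with NR-SOR inner iterations on a given pattern

A *pattern* $\mathcal P$ is a list of nonempty sets $S_1,\dots,S_n\subseteq[m]$. Put $R_i=\{j:i\in S_j\}$. We discard empty rows, so that every $R_i$ is nonempty. Column $j$ is a *singleton* if $|S_j|=1$.

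Let $\mathcal A$ be the set of real matrices with no zero column and with $a_{ij}=0$ for $i\notin S_j$. A statement holds for *generic* $A$ if it holds in $\mathcal A$ outside the zero set of a nonzero polynomial in the allowed entries. This polynomial may depend on $\omega$ and $\ell$.

The *structural rank* $r$ is the largest number of allowed entries in distinct rows and distinct columns. It equals the generic rank. We denote by $t$ the structural rank of the $n\times n$ pattern $\{(j,j'):j\ne j',\ S_j\cap S_{j'}\ne\emptyset\}$.

Write $A^{\mathsf T}A=L+D+L^{\mathsf T}$, with $D$ diagonal and $L$ strictly lower triangular. NR-SOR is given by

$$M=\omega^{-1}D+L,\qquad H=\mathrm I-M^{-1}A^{\mathsf T}A,\qquad B^{(\ell)}=\sum_{i=0}^{\ell-1}H^iM^{-1}A^{\mathsf T}.$$

**Theorem 2.1** ([1], [13, section 4.1]). *Let $A\in\mathcal A$ and $\ell\geq1$. The eigenvalue $1$ of $H$ is semisimple with multiplicity $n-\operatorname{rank}A$, and all other eigenvalues have modulus less than $1$. Moreover, $B^{(\ell)}=C^{(\ell)}A^{\mathsf T}$ with $C^{(\ell)}$ nonsingular, and BA-GMRES reaches a solution of (1.1) without breakdown for every $\boldsymbol b$ and every initial vector $\boldsymbol x_0$.*

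The *termination step* is the first $k$ for which the iterate $\boldsymbol x_k$ solves (1.1). Let $k^*$ be its maximum over all $A\in\mathcal A$, $\boldsymbol b$, and $\boldsymbol x_0$.

**Lemma 2.2.** *For generic $A$, the number $k^*$ is the sum, over the distinct eigenvalues of $H^\ell$ other than $1$, of the size of the largest Jordan block. For such $A$ and any $\boldsymbol x_0$, the termination step equals $k^*$ for almost every $\boldsymbol b$.*

*Proof.* Put $\tilde A=\mathrm I-H^\ell$. By Theorem 2.1, $\tilde A$ is nonsingular on its range $\mathcal R(\tilde A)=\mathcal R(B^{(\ell)})$, and $\boldsymbol x$ solves (1.1) exactly when $B^{(\ell)}(\boldsymbol b-A\boldsymbol x)=\boldsymbol 0$. Hence the termination step is the degree of the minimal polynomial of $B^{(\ell)}(\boldsymbol b-A\boldsymbol x_0)$ with respect to $\tilde A$.

As $\boldsymbol b$ varies, this vector runs through $\mathcal R(\tilde A)$. The largest degree is that of the minimal polynomial of $\tilde A$ on $\mathcal R(\tilde A)$, and it is attained for almost every $\boldsymbol b$. This degree is the stated sum. It also equals $\dim\operatorname{span}\{\tilde A,\dots,\tilde A^n\}$, which is the rank of a matrix whose entries are rational functions without poles on $\mathcal A$. Such a rank is largest for generic $A$. □

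We have $\lambda\mathrm I-H=M^{-1}F(\lambda)$, where

$$F(\lambda)=\frac{\lambda-\nu}{\omega}D+\lambda L+L^{\mathsf T}.\tag{2.1}$$

In particular, the characteristic polynomial of $H$ is

$$\chi(\lambda)=\omega^n\det F(\lambda)\Big/\prod_{j=1}^n\|\boldsymbol a_j\|_2^2.\tag{2.2}$$

The theory of elementary divisors gives the following.

**Theorem 2.3** ([4, Chapter VI]). *Let $\delta_q$ be the least order at $\lambda_0$ of a $q\times q$ minor of $F(\lambda)$, and let $\delta_0=0$. The differences $\delta_q-\delta_{q-1}$, $q=1,\dots,n$, are nondecreasing. The nonzero ones are the sizes of the Jordan blocks of $H$ for $\lambda_0$.*

We regard a minor of $F$ as a polynomial in the entries of $A$ whose coefficients are polynomials in $\lambda$. For generic $A$, its order at a given point is the least order of these coefficients.

## 3. Minors of the SOR pencil

Let $\Theta$ be the $n\times n$ matrix with entries $\lambda$ below the diagonal, $1$ above it, and $\tau=(\lambda-\nu)/\omega$ on it. Then

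$$F=\sum_{i=1}^m\Delta_i\Theta\Delta_i,\qquad \Delta_i=\operatorname{diag}(a_{i1},\dots,a_{in}).\tag{3.1}$$

Note that $\tau-1=(\lambda-1)/\omega$ and $\tau-\lambda=\nu(\lambda-1)/\omega$.

### 3.1. Contribution of one row

Let $X,Y\subseteq[n]$ and $X\ne Y$. We call $(X,Y)$ *alternating* if $|X|=|Y|$ and the elements of the symmetric difference $X\triangle Y$, in increasing order, belong to $X$ and $Y$ by turns. In that case, an element of $X\cap Y$ is *covered* if the nearest element of $X\triangle Y$ that precedes it cyclically belongs to $X$.

**Lemma 3.1.** *Let $|X|=|Y|=q\ge1$. If $X=Y$, then*

$$\det\Theta[X,X]=\omega^{-q}(\lambda-1)^{q-1}(\lambda-\nu^q).\tag{3.2}$$

*If $(X,Y)$ is alternating, then*

$$\det\Theta[X,Y]=\pm\,\omega^{-|X\cap Y|}(\lambda-1)^{q-1}\lambda^e\nu^u.\tag{3.3}$$

*Here $u$ is the number of uncovered elements of $X\cap Y$, $e=0$ if $\min(X\triangle Y)\in X$, and $e=1$ otherwise. The sign depends only on $X$ and $Y$. In all other cases the minor is zero.*

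*Proof.* Subtract a number $\xi$ from every entry of $\Theta[X,X]$. The determinant is affine in $\xi$. It equals $(\tau-1)^q$ at $\xi=1$ and $(\tau-\lambda)^q$ at $\xi=\lambda$. Evaluating at $\xi=0$ gives (3.2).

Let $X\ne Y$. If $X\cap Y\ne\emptyset$, some $j\in X\cap Y$ is adjacent, in the ordered set $X\cup Y$, to some $j'\in X\triangle Y$. If $j'\in X$, rows $j$ and $j'$ differ only in column $j$. If $j'\in Y$, columns $j$ and $j'$ differ only in row $j$. Subtracting and expanding removes $j$ from both sets and produces a factor $\pm(\tau-1)$ or $\pm(\tau-\lambda)$. In the alternating case, the first factor occurs exactly when $j$ is covered. Thus we may assume $X\cap Y=\emptyset$.

If the pair is not alternating, two rows or two columns are equal. If it is alternating and $q\ge2$, let $j_1<j_2<j_3$ be the first three elements of $X\cup Y$. The rows, or the columns, indexed by $j_1$ and $j_3$ differ only in position $j_2$, by $\pm(\lambda-1)$. We remove $j_2$ and $j_3$ and repeat. The last remaining entry is $\lambda^e$. □

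An *assignment* is a map $\phi:[n]\to[m]$ with $\phi(j)\in S_j$. The *load* of row $i$ is $n_i=|\phi^{-1}(i)|$. Let $A_\phi\in\mathcal A$ have the columns $\boldsymbol e_{\phi(j)}$. By (2.2) and (3.2), its iteration matrix has the characteristic polynomial

$$\chi_\phi(\lambda)=\prod_{i:\,n_i>0}(\lambda-1)^{n_i-1}(\lambda-\nu^{n_i}).\tag{3.4}$$

### 3.2. Coefficients of a minor

Multilinearity and the Laplace expansion, applied to (3.1), give

$$\det F[X,Y]=\sum_{\phi,\psi}\pm\prod_{j\in X}a_{\phi(j)j}\prod_{j\in Y}a_{\psi(j)j}\prod_{i=1}^m\det\Theta[\phi^{-1}(i),\psi^{-1}(i)].\tag{3.5}$$

The sum is over maps $\phi$ on $X$ and $\psi$ on $Y$ with $\phi(j),\psi(j)\in S_j$ and $|\phi^{-1}(i)|=|\psi^{-1}(i)|$ for all $i$.

Consider any monomial of degree two in each column of $X\cap Y$, degree one in each column of $X\triangle Y$, and degree zero in the others. We draw it as a *diagram*, whose vertices are the rows that occur in it. Column $j$ is

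- a *loop* at $i$ if it contributes $a_{ij}^2$;
- an *edge* between $i\ne i'$ if it contributes $a_{ij}a_{i'j}$;
- a *stub* at $i$ if it contributes only $a_{ij}$.

A pair $(\phi,\psi)$ that produces the monomial is an *orientation* of the diagram, since it amounts to choosing the end $\phi(j)$ of every edge $j$. The orientation is *alternating* if $(\phi^{-1}(i),\psi^{-1}(i))$ is alternating at every vertex that has an edge or a stub.

**Lemma 3.2.** *The coefficient of a diagram in $\det F[X,Y]$ is $\pm\prod_Kc_K$, where $K$ runs through its connected components and $c_K$ does not depend on the other components.*

1. *If $K$ is one vertex with $q$ loops and no stub, then $c_K$ is given by (3.2).*
2. *Otherwise, let $K$ have $v$ vertices, $\beta$ loops, and $q$ columns from $X$. Then*
$$c_K=\omega^{-\beta}(\lambda-1)^{q-v}\sum\pm\lambda^e\nu^u,$$
*with one term for each alternating orientation of $K$ and with signs independent of $\omega$. Here $e$ and $u$ are the exponents in (3.3), summed over the vertices. If $K$ has a stub, there is at most one term. If not, there are either no terms or two, with exponents $(e,u)$ and $(v-e,\beta-u)$.*

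*Proof.* Set to zero all entries of $A$ that do not occur in the monomial. After permutations, $F[X,Y]$ becomes block diagonal, with one block for each component. If a block is not square, the determinant vanishes and that component has no alternating orientation. Otherwise, apply (3.5) and Lemma 3.1 to each block.

The direction of one edge or stub at a vertex determines, by alternation, the directions of all the others there. It therefore determines the orientation of the whole component. A stub has a prescribed direction. If there is no stub, the orientation can be reversed. Reversal exchanges $e=0$ with $e=1$ at each vertex, and covered loops with uncovered ones. □

The two terms can cancel. Take the pattern with rows $\{1,2,3,4\}$, $\{1,2\}$, $\{3,5\}$, $\{4,5\}$. The product of all ten entries occurs in (3.5) for $\det F$ with the coefficients $\lambda^2(\lambda-1)$ and $-\lambda^2(\lambda-1)$.

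### 3.3. Linkages

For $\omega=1$, the nonzero terms of (3.5) have a simple description.

**Definition 3.3.** *The sweep graph $\Gamma$ is the directed multigraph on the columns $[n]$ that has, for every row $R_i=\{j_1<\dots<j_p\}$, a separate circuit*

$$j_1\to j_2\to\dots\to j_p\to j_1.$$

*The last arc of each circuit has weight $1$, and the others have weight $0$. A run is a walk along one row circuit that has at least one arc and repeats no arc. A $q$-linkage is a set of $q$ arc-disjoint runs with distinct starting columns and distinct ending columns. We denote the least total weight of a $q$-linkage by $w_q$.*

A run from $j$ to $j'$ has weight $0$ if $j<j'$, and weight $1$ otherwise. In particular, $w_n\ge1$. Every assignment gives an $n$-linkage, obtained by cutting the circuit of each loaded row at the columns assigned to it. Hence all $w_q$ are finite.

The $w_q$ are computable in polynomial time. Split each vertex of each row circuit into an arrival node and a departure node, joined by an arc of cost zero. For each column $j$, add a source of capacity one that feeds its departure nodes, and a sink of capacity one that is fed by its arrival nodes. Give all arcs capacity one, and use the weights as costs. Then $w_q$ is the minimum cost of a flow of value $q$. The size of this network is proportional to the number of entries in the pattern.

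**Lemma 3.4.** *Let $\omega=1$. The nonzero terms of (3.5) correspond bijectively to the linkages with starting set $X$ and ending set $Y$. Here $\phi(j)$ is the row of the run that starts at $j$, and $\psi(j)$ is the row of the run that ends at $j$. The order of a term at $\lambda=0$ is the weight of its linkage.*

*Proof.* It suffices to consider one row. By arc-disjointness, no run passes through an element of $X\cup Y$. Hence a linkage exists exactly when the cyclic successor in $X\cup Y$ of every element of $X$ lies in $Y$, and it is then unique.

For $X=Y$, it is the whole circuit cut at $X$, and its weight is $1$. For $X\ne Y$, the condition says that $(X,Y)$ is alternating with $u=0$, and the weight is $e$. Since $\nu=0$, the claim follows from Lemma 3.1. □

## 4. Jordan form of the iteration matrix

### 4.1. Eigenvalues that vary with the entries

Scaling the columns of $A$ changes $H$ by a diagonal similarity. When factoring $\det F$, we therefore set the entry of each singleton column to $1$.

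**Lemma 4.1.** *Over $\mathbf R$, there is a factorization*

$$\omega^n\det F=g_0(\lambda)\,g_1\cdots g_p\tag{4.1}$$

*and a partition of the nonsingleton columns into nonempty sets $J_1,\dots,J_p$ with the following properties.*

1. *The polynomial $g_0$ is monic and independent of $A$, and its roots lie in $\{1,\nu,\dots,\nu^n\}$.*
2. *Each $g_\alpha$, $\alpha\geq1$, is irreducible and involves only $\lambda$ and the columns in $J_\alpha$. Its leading coefficient in $\lambda$ is $\prod_{j\in J_\alpha}\|\boldsymbol a_j\|_2^2$.*
3. *For generic $A$, the roots of $g_1\cdots g_p$ are simple and lie outside $\{1,\nu,\dots,\nu^n\}$.*

*Proof.* The left side of (4.1) is homogeneous in each column, and hence so is each of its factors. Its leading coefficient is the product of the $\|\boldsymbol a_j\|_2^2$ over the nonsingleton columns. These quadratic forms are distinct and irreducible over $\mathbf R$.

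Thus, up to a constant, each irreducible factor has the leading coefficient $\prod_{j\in J}\|\boldsymbol a_j\|_2^2$ for some set $J$, and these sets are disjoint. By homogeneity, the factor involves no column outside $J$. Collect the factors with $J=\emptyset$ into $g_0$. This polynomial divides (3.4), which locates its roots.

By Gauss's lemma, the remaining factors of positive degree in $\lambda$ are irreducible and pairwise coprime over the field of rational functions of $A$. Their discriminants, their mutual resultants, and their values at $1,\nu,\dots,\nu^n$ are therefore nonzero polynomials in $A$. □

In view of Theorem 2.1, only the eigenvalues $\nu^s$ with $s\ge1$ remain to be examined.

### 4.2. The case $\omega=1$

**Theorem 4.2.** *Let $\omega=1$. For every $A\in\mathcal A$, the eigenvalue $0$ of $H$ has algebraic multiplicity at least $w_n$. For generic $A$, the Jordan form of $H$ consists of*

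1. *blocks for the eigenvalue $0$, whose sizes are the nonzero numbers among $w_q-w_{q-1}$, $q=1,\dots,n$;*
2. *$n-r$ blocks of size one for the eigenvalue $1$;*
3. *$r-w_n$ further eigenvalues, all simple.*

*Proof.* By Lemma 3.4, every $q\times q$ minor has order at least $w_q$ at $0$. By Theorems 2.1 and 2.3 and Lemma 4.1, it suffices to find a coefficient of such a minor with order at most $w_q$.

Among the $q$-linkages of weight $w_q$, choose one whose diagram has the most loops. Let $K$ be a component of this diagram, and let $e$ be the weight of the runs in its rows. We claim that $c_K$ has order at most $e$.

Suppose not. By Lemma 3.2, the term of our linkage is cancelled by a second nonzero term. Since $\nu=0$, it follows that $K$ has no stubs and no loops, and that its number of vertices is $v=2e$.

Let $J$ be the set of columns of $K$. The edges at each vertex cut the circuit of that row into an even number of runs. These belong alternately to the linkage and not; call them *black* and *white*, respectively. At a column $j\in J$, a white run ends and a black run starts in row $\phi(j)$. In row $\psi(j)$, a black run ends and a white run starts. Following the runs of one color defines permutations $\pi_{\rm b}$ and $\pi_{\rm w}$ of $J$.

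The permutation $\pi_{\rm w}\pi_{\rm b}$ sends $j$ to the cyclically next element of $\phi^{-1}(\phi(j))$. It therefore has $v$ cycles, an even number. The permutation $\pi_{\rm w}^{-1}\pi_{\rm b}$ has the same sign, so it also has an even number of cycles. Let $J'$ be one of them. Then

$$\emptyset\ne J'\ne J,\qquad \pi_{\rm b}(J')=\pi_{\rm w}(J').$$

Take the white runs starting in $J'$ together with the black runs starting in $J\setminus J'$. They form a linkage from $J$ onto $J$, and so do the remaining black and white runs. The two weights add up to $v=2e$. Hence one of these two linkages has weight at most $e$, and we substitute it for the black runs.

In either linkage, the two runs at a column of $J'\triangle\pi_{\rm w}(J')$ have different colors. They thus lie in the same row, and the column becomes a loop. By our choice of linkage there is no such column, so $J'$ is invariant under both $\pi_{\rm b}$ and $\pi_{\rm w}$. Then $J'$ contains, with each edge, all edges at both of its ends. Since $K$ is connected, $J'=J$, a contradiction.

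This proves the claim. Multiplying over the components gives a coefficient of order at most $w_q$. □

### 4.3. The case $\omega\ne1$

Now $0<|\nu|<1$, so the powers of $\nu$ are nonzero and have distinct moduli.

To *dissolve* a component of a diagram means to replace each stub by a loop at its vertex, and each edge by a loop at one of its ends. The load of a vertex is then its number of loops. By (3.2), the resulting factors have total order at $\nu^s$ equal to the number of vertices of load $s$. The next lemma is a standard spanning tree argument for avoiding one degree at each vertex; cf. [10].

**Lemma 4.3.** *Let $s\ge1$. Every component can be dissolved so that at most one vertex has load $s$. If $s\ge2$ and the component has only edges, it can be dissolved so that no vertex has load $s$.*

*Proof.* Choose a rooted spanning tree, and place the edges outside the tree arbitrarily. Treat the vertices other than the root from the leaves upwards. At each of them, the two placements of the edge to its parent give two different loads. Choose a load different from $s$.

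For the second claim, take a leaf of the tree as the root, and place no edge outside the tree at the root. The root then has load at most $1$. □

**Theorem 4.4.** *Let $\omega\ne1$. For generic $A$, the matrix $H$ is diagonalizable, and its eigenvalues outside $\{1,\nu,\dots,\nu^n\}$ are simple. The multiplicities $\mu_s$ of $\nu^s$, $s=1,\dots,n$, have the following properties.*

1. *They depend only on $\mathcal P$, and not on $\omega$.*
2. *$\mu_1=n-t$.*
3. *If $r=n$, or if there are no singleton columns, then $\mu_s=0$ for $s\ge2$.*

*Proof.* Simplicity follows from Lemma 4.1. For diagonalizability, it suffices by Theorem 2.3 to show that $\delta_n\le\delta_{n-1}+1$ at $\lambda_0=\nu^s$.

Take a diagram whose coefficient in a minor $\det F[X,Y]$ of size $n-1$ has order $\delta_{n-1}$. If $X=Y$, add the missing column as a loop at any allowed row, and let $K$ be the component that contains it. If $X\ne Y$, there are two stubs. They lie in one component $K$, because the blocks in the proof of Lemma 3.2 are square. In both cases, dissolve $K$ as in Lemma 4.3 and keep the other components. The result is a diagram of $\det F$ whose coefficient has order at most $\delta_{n-1}+1$.

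*Property 1.* The number $\mu_s$ is the least order at $\nu^s$ of a coefficient of $\det F$. We check that the order of each $c_K$ is independent of $\omega$. This is clear for (3.2). A binomial $\pm\lambda^e\nu^u\pm\lambda^{e'}\nu^{u'}$ vanishes at $\nu^s$ exactly when its signs are opposite and $se+u=se'+u'$. Its order is then $1$ if $e\ne e'$, and infinite otherwise. None of these conditions involves $\omega$.

*Property 2.* Since $F(\nu)=\nu L+L^{\mathsf T}$, we have $\mu_1=n-\operatorname{rank}F(\nu)\ge n-t$.

Conversely, there is an injective map $\pi$, defined on $t$ columns, such that $\pi(j)\ne j$ and $S_j\cap S_{\pi(j)}\ne\emptyset$. It splits into cycles and paths. On a path, all vertices but at most one can be paired into transpositions of neighbors. We may therefore take $\pi$ to be a permutation without fixed points of a set $J$ with $|J|\ge t$. It remains to show that $\det F(\nu)[J,J]$ is not identically zero.

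Choose $\phi(j)\in S_j\cap S_{\pi(j)}$, and form the diagram of $\prod_{j\in J}a_{\phi(j)j}a_{\phi(j)\pi(j)}$. Each component has an Euler tour through its edges and loops, of length at least two. There are three cases.

- If the length is even, group the columns of the tour into consecutive pairs, and place each pair at the vertex between its members. All loads are even.
- If the length is odd and a vertex $i$ is repeated, split the tour at $i$ into an even and an odd closed tour. Place at $i$ the first and last columns of the even tour and the first column of the odd tour. Pair the other columns as before. Then $i$ has load at least three, and all other loads are even.
- Otherwise, the component is a simple cycle with an odd number $v$ of vertices, and we keep it. Its factor $\pm\lambda^e\pm\lambda^{v-e}$ is nonzero at $\nu$, since $e\ne v-e$.

The coefficient of the resulting diagram is nonzero at $\nu$.

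*Property 3.* If $r=n$, there is an injective assignment. If there are no singleton columns, draw each column as an edge and apply the second claim of Lemma 4.3. In both cases we obtain an assignment with no load equal to $s$. Its diagram has the coefficient $\omega^{-n}\chi_\phi$, which is nonzero at $\nu^s$. □

## 5. Termination step of BA-GMRES

To pass from $H$ to $H^\ell$, we must know when distinct eigenvalues have the same $\ell$th power. For $\omega=1$, the pattern can force this to happen.

Let $\Gamma'$ be the sweep graph with the singleton columns and their incident arcs deleted. For each strongly connected component $C$ of $\Gamma'$, we define the following.

- The *period* $h_C$ is the greatest common divisor of the weights of the directed cycles in $C$. If there are none, $h_C=1$.
- The pattern $\mathcal P_C$ consists of the rows that meet $C$, restricted to the columns of $C$ and the singleton columns of these rows, in their original order.
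- The number $N_C$ is the quantity $r-w_n$ computed for $\mathcal P_C$.

**Lemma 5.1.** *Let $\omega=1$ and $\ell\geq1$. For generic $A$, the eigenvalues of $H$ other than $0$ and $1$ split into disjoint sets $\Lambda_C$ with $|\Lambda_C|=N_C$, such that the following holds for $\lambda\in\Lambda_C$ and $\zeta^\ell=1$. If $\zeta^{h_C}=1$, then $\zeta\lambda\in\Lambda_C$. Otherwise, $\zeta\lambda$ is not an eigenvalue of $H$.*

The proof is given in Appendix A. We can now answer the question of section 1.

**Theorem 5.2.** *Let $\mathcal P$ be any pattern and $\ell\ge1$. For all $A\in\mathcal A$, $\boldsymbol b$, and $\boldsymbol x_0$, BA-GMRES with $\ell$ NR-SOR inner iterations reaches a solution of (1.1) within*

$$k^*=\begin{cases}\displaystyle\left\lceil\frac{w_n-w_{n-1}}{\ell}\right\rceil+\sum_C\frac{N_C}{\gcd(\ell,h_C)},&\omega=1,\\[3mm] \displaystyle r-\sum_{s=1}^n\max\{\mu_s-1,0\},&\omega\ne1\end{cases}\tag{5.1}$$

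*steps. For generic $A$, any $\boldsymbol x_0$, and almost every $\boldsymbol b$, it takes exactly $k^*$ steps. For generic $A$, the largest Jordan block of $B^{(\ell)}A$ for a nonzero eigenvalue has the size $d$ given in (1.3).*

*Proof.* Let $A$ be generic and $\omega=1$. By Theorems 2.3 and 4.2, the largest block of $H$ for $0$ has size $w_n-w_{n-1}\ge1$. The largest block of $H^\ell$ for $0$ thus has size $\lceil(w_n-w_{n-1})/\ell\rceil$, and the other eigenvalues of $H^\ell$ are semisimple. By Lemma 5.1, the set $\Lambda_C$ has $N_C/\gcd(\ell,h_C)$ distinct $\ell$th powers, and different components give different powers. None of these powers is $0$ or $1$.

Let $\omega\ne1$, and let $\zeta\ne1$ satisfy $\zeta^\ell=1$. All roots of (3.4) are powers of $\nu$, so no two of them have the quotient $\zeta$. The resultant of $\chi(\lambda)$ and $\chi(\zeta\lambda)$ is therefore nonzero at $A_\phi$, and hence for generic $A$. Thus distinct eigenvalues of $H$ have distinct $\ell$th powers. By Theorem 4.4, $H^\ell$ is diagonalizable, and the second line of (5.1) counts its distinct eigenvalues other than $1$.

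In both cases, the assertions follow from Lemma 2.2 and (1.2). □

**Corollary 5.3.** *If $r=n$, or if there are no singleton columns, then $k^*$ is given by (1.4).*

*Proof.* For $\omega\ne1$, apply Theorem 4.4.

Let $\omega=1$. Every nonsingleton column meets a row that contains no singleton column. Otherwise, it would be a linear combination of singleton columns, which each of the two hypotheses excludes. The circuit of this row is a cycle of weight $1$ in $\Gamma'$. Hence all $h_C$ equal $1$. Finally, $\sum_CN_C=r-w_n$ by Theorem 4.2 and Lemma 5.1. □

The upper bound in Theorem 5.2 needs no genericity, and it also covers matrices of rank less than $r$. For $\omega=1$, it can be evaluated in polynomial time from minimum-cost flows, matchings, and periods of strongly connected graphs.

For generic entries, the diagonalizability assumed in [9] holds exactly when $\omega\ne1$ or $\ell\ge w_n-w_{n-1}$. However, a small change of $\omega$ does not give a well-conditioned eigenvector basis. If $d>1$ at $\omega=1$, the condition numbers of such bases cannot remain bounded as $\omega\to1$, since a limit of normalized bases would diagonalize $B^{(\ell)}A$ at $\omega=1$.

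## 6. AB-GMRES with NE-SOR inner iterations

Now let $A$ have no zero row, and let $\boldsymbol b\in\mathcal R(A)$. NE-SOR is SOR for $AA^{\mathsf T}\boldsymbol y=\boldsymbol b$ with $\boldsymbol x=A^{\mathsf T}\boldsymbol y$, that is, the relaxed Kaczmarz method. Let $\hat M$ and $\hat H$ be the matrices $M$ and $H$ of section 2 formed from $A^{\mathsf T}$. AB-GMRES uses the preconditioner [13, (5.1)]

$$B^{(\ell)}=A^{\mathsf T}\sum_{i=0}^{\ell-1}\hat H^i\hat M^{-1}.$$

**Theorem 6.1.** *Let $k^*$ be given by (5.1) for the pattern of $A^{\mathsf T}$. For all $\boldsymbol b\in\mathcal R(A)$ and $\boldsymbol x_0\in\mathcal R(A^{\mathsf T})$, AB-GMRES with $\ell$ NE-SOR inner iterations reaches the minimum-norm solution of $A\boldsymbol x=\boldsymbol b$ within $k^*$ steps. For generic $A$, any such $\boldsymbol x_0$, and almost every $\boldsymbol b\in\mathcal R(A)$, it takes exactly $k^*$ steps.*

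*Proof.* We have $AB^{(\ell)}=\hat M(\mathrm I-\hat H^\ell)\hat M^{-1}$. By Theorem 2.1, this matrix has the range $\mathcal R(A)$ and is nonsingular on it. The initial residual runs through $\mathcal R(A)$ as $\boldsymbol b$ does. Hence the proof of Lemma 2.2 applies, and Theorem 5.2 gives the count. All iterates lie in $\mathcal R(A^{\mathsf T})$, so the solution reached has minimum norm. □

## 7. Examples

**Example 7.1 (band matrices).** Let $n,p\ge2$ and $S_j=\{j,\dots,j+p-1\}$, so that $r=n$. The runs $j\to j+1$ show that $w_{n-1}=0$.

In an $n$-linkage of weight $w$, the displacements of the runs add up to zero. A run of weight $0$ advances by at least $1$, and a run of weight $1$ goes back by at most $p-1$. Hence $n-w\le(p-1)w$. Assigning successive groups of $p$ columns to single rows attains this bound, so $w_n=\lceil n/p\rceil$.

Thus, for $\omega=1$ and generic entries,

$$d=\left\lceil\frac{n}{p\ell}\right\rceil,\qquad k^*=n-\left\lceil\frac np\right\rceil+\left\lceil\frac n{p\ell}\right\rceil.$$

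The quantity $d$ in [13, Theorem 4.10] therefore grows linearly with $n$ for fixed $p$ and $\ell$. For $\omega\ne1$, we have $t\ge n-1$, so $d=1$ and $k^*=n$.

**Example 7.2 (the pattern of $A^{\mathsf T}A$ is not enough).** Let $n=6$ and $\omega=1$. Take the rows $\{1,3,4,6\}$, $\{2,3\}$, $\{4,5\}$, and $\{j\}$ for $j=1,\dots,6$.

A $4$-linkage of weight zero must start at $1,2,3,4$ and end at $3,4,5,6$. It must contain the runs $2\to3$ and $4\to5$. The runs from $1$ and $3$ would then share the arc $3\to4$. Hence $w_3=0<w_4$, and generically $H$ has three Jordan blocks for $0$.

Now replace the first row by its six subsets of size two. The pattern of $A^{\mathsf T}A$ is unchanged. However, $w_4=0<w_5$, so there are only two blocks.

**Example 7.3 (dependence on the divisors of $\ell$).** Let $m\ge2$, $n=2m$, and $R_i=\{2i-1,2i,2i+1\}$, where $2m+1$ is read as $1$. This is the pattern of periodic full-weighting restriction in multigrid. We have $r=m$, $w_{n-1}=0$, and $w_n=1$.

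The even columns are singletons, and $\Gamma'$ is the single cycle

$$1\to2m-1\to2m-3\to\dots\to3\to1$$

of weight $m-1$. For $\omega=1$, Theorem 5.2 gives

$$k^*=1+\frac{m-1}{\gcd(\ell,m-1)}.$$

With $m-1$ inner iterations, every problem with this pattern is solved within two outer iterations. With $m$ inner iterations, almost every problem needs $m$.

## 8. Conclusions

For generic entries in an arbitrary pattern, the NR-SOR iteration matrix can be defective only when $\omega=1$, and only at the eigenvalue zero. Its Jordan blocks there are given by a minimum-cost flow problem. This determines the generic block size in the convergence bound of [13]. It also replaces the bound $\operatorname{rank}A$ on the termination step by a bound that is sharp for every pattern, every number of inner iterations, and every $0<\omega<2$.

The results concern exact termination, and a prescribed tolerance may be reached much earlier. For $\omega\ne1$ and structurally rank-deficient patterns with singleton columns, the multiplicities $\mu_s$ with $s\ge2$ are given only as minima over diagrams. We have not given an efficient combinatorial algorithm for them.

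## Appendix A. Proof of Lemma 5.1

Let $\omega=1$, and set the entries of the singleton columns to $1$. We call a row *open* if it contains no singleton column.

**Step 1. Reduction to one component.** We use a determinant analogous to the secular determinant of a quantum graph [8]. Index the allowed entries by pairs $(i,j)$. Let $U$ have the entry $a_{ij}$ in position $((i,j),j)$ and zeros elsewhere, so that $U^{\mathsf T}U=D$. For each arc $j\to j'$ of weight $w$ in row $i$, let $Z$ have the entry $\lambda^{-w}$ in position $((i,j'),(i,j))$. Its other entries are zero.

Summing a geometric series on each row circuit gives

$$F=(\lambda-1)U^{\mathsf T}(\mathrm I-Z)^{-1}U,\qquad\det(\mathrm I-Z)=(1-\lambda^{-1})^m.$$

Put $\Sigma=\mathrm I-UD^{-1}U^{\mathsf T}$. Sylvester's determinant identity gives

$$\det(\mathrm I-Z\Sigma)=\det(\mathrm I-Z)\det\big(D^{-1}U^{\mathsf T}(\mathrm I-Z)^{-1}U\big).$$

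Therefore

$$\chi(\lambda)=\lambda^m(\lambda-1)^{n-m}\det(\mathrm I-Z\Sigma).\tag{A.1}$$

Group the indices by columns of $A$. Then $\Sigma$ is block diagonal, and its blocks for the singleton columns are zero. Block $(j',j)$ of $Z\Sigma$ vanishes unless $\Gamma$ has an arc $j\to j'$. Hence $\det(\mathrm I-Z\Sigma)=\prod_Cf_C$, where $f_C$ is the principal minor belonging to the component $C$ of $\Gamma'$.

Passing to $\mathcal P_C$ creates no new arc within $C$. Indeed, a column skipped by such an arc would lie on a path in $\Gamma'$ from $C$ to $C$, and would thus belong to $C$. So $\mathcal P_C$ has the same factor $f_C$.

By (A.1) and Theorem 4.2, applied to $\mathcal P_C$, the function $f_C$ generically has $N_C$ zeros other than $0$ and $1$. They form the set $\Lambda_C$. These sets are disjoint by Theorem 4.2 applied to $\mathcal P$.

In Steps 2–5, we assume that $\mathcal P=\mathcal P_C$ and $N_C>0$.

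**Step 2. Two auxiliary facts.** By (3.4), the iteration matrix of $A_\phi$ has the trace $n-\rho(\phi)$, where $\rho(\phi)$ is the number of loaded rows.

*(a) If two distinct columns $j,j'$ meet an open row $i$, then $\operatorname{tr}H$ is not the sum of a function independent of $\boldsymbol a_j$ and a function independent of $\boldsymbol a_{j'}$.*

Assign all other columns to rows different from $i$. Choose $i_1\in S_j\setminus\{i\}$ and $i_2\in S_{j'}\setminus\{i\}$. Regard $\rho$ as a function of $(\phi(j),\phi(j'))$. Counting the loaded rows gives

$$\rho(i,i_2)+\rho(i_1,i)-\rho(i,i)-\rho(i_1,i_2)\ge1.$$

For a sum of the stated kind, the left side would be zero. This proves (a).

*(b) Let $\gamma$ be a simple directed cycle in $\Gamma'$, of weight $w(\gamma)$, with an arc in a row that is not open. Define a diagram $\mathcal D_\gamma$ as follows. A column at which $\gamma$ changes rows is an edge between those two rows. A column that $\gamma$ passes within one row is a loop at some other allowed row. The remaining columns are arbitrary loops. If $\mathcal D_\gamma$ has $v$ vertices, its coefficient in $\det F$ is*

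$$\pm\lambda^{v-w(\gamma)}(\lambda-1)^{n-v}.\tag{A.2}$$

The cycle $\gamma$ is not a whole row circuit, so it changes rows. Call its maximal parts within one row *stretches*. Since $\gamma$ is simple, no loop or edge at a row lies in the interior of a stretch in that row.

Take the arcs not used by $\gamma$ in the $v$ row circuits, and cut them at the loops. This is an $n$-linkage of weight $v-w(\gamma)$ with the diagram $\mathcal D_\gamma$. All edges lie in one component, and this component has a loop, namely a singleton column. The reversed orientation leaves that loop uncovered and so contributes zero. Lemmas 3.2 and 3.4 give (A.2).

**Step 3. Irreducibility over $\mathbf R$.** We show that $p=1$ in (4.1). Otherwise, $C$ splits into nonempty sets $J'$ and $J''$, and $\det F$ is a product of two polynomials that involve only the columns in $J'$ and in $J''$, respectively.

Diagrams with only loops have nonzero coefficients. Hence the product structure gives the following rule: a nonzero coefficient remains nonzero if all columns of one of the two sets are replaced by arbitrarily placed loops.

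By strong connectivity, some simple cycle $\gamma$ contains an arc from $J'$ to $J''$. The trace of $H$ is a sum of contributions from the two factors. By (a), the row $i$ of this arc is not open. Order $R_i$ by going around its circuit from a singleton column.

Consider any diagram of $\det F$ with a nonzero coefficient. The number of its edges at $i$ is even. Pair the first with the second, the third with the fourth, and so on. In a nonzero term, all loops are covered, including the singleton. By alternation, no loop at $i$ lies between two partners. For $\mathcal D_\gamma$, the partners are the two ends of a stretch.

Apply the rule to $\mathcal D_\gamma$, replacing the columns of $J''$ by loops and placing all of $J''\cap R_i$ at $i$. It follows that the edges at $i$ from $J'$ are paired among themselves, with no column of $J''\cap R_i$ between partners. The same holds with the two sets exchanged.

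All these pairs consist of neighbors in the list of edges of $\mathcal D_\gamma$ at $i$. A linear list has at most one partition into pairs of neighbors, so they are the original pairs. Thus every stretch in row $i$ lies entirely in $J'$ or entirely in $J''$. This contradicts the choice of $i$.

Consequently,

$$\det F=\lambda^{w_n}(\lambda-1)^{n-r}g_C,\tag{A.3}$$

where $g_C$ is irreducible over $\mathbf R$ and has degree $N_C$ in $\lambda$.

**Step 4. Irreducibility over $\mathbf C$.** If $g_C$ is reducible over $\mathbf C$, it is a constant multiple of $\eta\bar\eta$, where $\eta$ is irreducible over $\mathbf C$ and linear in each column of $C$. The leading coefficient of $\eta$ divides $\prod_{j\in C}\|\boldsymbol a_j\|_2^2$. A sum of three or more squares of variables is irreducible over $\mathbf C$. Hence each column of $C$ has exactly two entries, and this leading coefficient is, up to a constant, a product of factors $a_{ij}\pm\sqrt{-1}\,a_{i'j}$.

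Changing the sign of a row does not change $g_C$. It therefore maps $\eta$ to a multiple of $\eta$ or of $\bar\eta$. In the leading coefficient, it conjugates, up to sign, exactly the factors of the columns that meet this row. Since every row meets $C$, every row meets all columns of $C$.

Thus $m=2$ and $N_C=r-w_n\le1$. This is impossible, because $N_C=2\deg_\lambda\eta$ is positive.

**Step 5. Symmetries.** Let $\zeta$ be a root of unity. We show that $g_C(\zeta\lambda)$ is a constant multiple of $g_C(\lambda)$ exactly when $\zeta^{h_C}=1$.

First suppose that no row is open. Then $r=m$, and (A.1) and (A.3) give

$$g_C=\lambda^{N_C}\det(\mathrm I-Z\Sigma)\prod_{j\in C}\|\boldsymbol a_j\|_2^2.$$

Every term of this determinant is a product along closed walks in $\Gamma'$. It is therefore a polynomial in $\lambda^{-h_C}$, which proves sufficiency. Conversely, (A.2) with $v=m$ shows that $g_C$ contains the power $\lambda^{N_C-w(\gamma)}$ for every simple cycle $\gamma$. It also contains $\lambda^{N_C}$. Proportionality thus forces $\zeta^{w(\gamma)}=1$ for all $\gamma$, and hence $\zeta^{h_C}=1$.

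Next suppose that some row $i$ is open, so that $h_C=1$. If proportionality holds for some $\zeta\ne1$, the roots of $g_C$ add up to zero. Then $\operatorname{tr}H$ is constant on $\mathcal A$. By (a), each open row contains only one column. Let $R_i=\{j\}$.

If $j$ also met a row that is not open, moving $j$ from $i$ to that row would lower $\rho(\phi)$ and change the trace. Hence all rows of $j$ are open and contain only $j$. By strong connectivity, $C=\{j\}$. Then $n=1$ and $N_C=0$, a contradiction.

**Step 6. Conclusion.** Return to the original pattern, and let $N_C,N_{C'}>0$, $\zeta^\ell=1$, and $\lambda\in\Lambda_C$. If $\zeta^{h_C}=1$, then $\zeta\lambda\in\Lambda_C$ by Step 5.

Otherwise, the polynomials $g_C(\cdot)$ and $g_{C'}(\zeta\,\cdot)$ are irreducible over $\mathbf C$ and not proportional. For $C=C'$ this follows from Step 5, and for $C\ne C'$ they involve different columns. Their resultant is therefore a nonzero polynomial in $A$, so generically $\zeta\lambda\notin\Lambda_{C'}$. Finally, $\zeta\lambda$ is neither $0$ nor $1$, because $0<|\lambda|<1$. □
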